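\documentclass[reqno,11pt]{article}
\usepackage{amssymb,amsthm,amsmath,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\numberwithin{equation}{section}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PS}{\ensuremath{\mathrm{PSPACE}}}
\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\CH}{\ensuremath{\mathrm{CH}}}

\begin{document}
\title{Exact time-dependent analysis of the alternating service queue\\ is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recursion $W_{n+1}=\max\{0,X_{n+1}-W_n\}$ for the waiting time of a server who alternates between two service points. The data are a distribution on finitely many integers and a customer index $n$, all written in binary. We prove that it is \PS-complete to decide whether $W_n$ can take a given value, and also to compare cycle-length probabilities or covariances exactly. For Lindley's recursion, which differs in one sign, the first problem is \NP-complete and the others lie in the counting hierarchy. Thus, unless this hierarchy equals \PS, the alternating queue has no formula that, like Spitzer's identity, uses a fixed number of nested sums and products. If the two service points may have different distributions, then estimating the geometric rate of convergence with any fixed error below $1/2$ is \PS-hard, whereas logarithmic space suffices for a stable Lindley recursion. This last separation is unconditional.
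\end{abstract}

\section{Introduction}
Two service points share one server, who visits them in turn and serves a single customer at each visit. Customers are always available, but each needs a preparation, which can begin only when the previous customer at the same point has left. Write $A_n$ and $B_n$ for the service time and the preparation time of customer $n$, and put $X_{n+1}=B_{n+1}-A_n$. The time $W_n$ that the server spends waiting for customer $n$ then satisfies
\begin{equation}\label{eq:alt}
W_{n+1}=\max\{0,X_{n+1}-W_n\},\qquad n\geqslant1.
\end{equation}
Except in Section~\ref{s:different}, the $X_n$ are independent copies of a random variable $X$, and they are independent of $W_1$.

The model arose in the study of a picker who operates two carousels \cite{park}, and its steady state is treated in \cite{vlasiou}. Vlasiou and Zwart~\cite{vz} took up its time-dependent behaviour. They considered the distribution of $W_n$, the covariance between two waiting times, and the cycle length $C$, which is the first $n\geqslant1$ with $W_{n+1}=0$ when $W_1=0$. They solved the model for exponential and Erlang preparation times. Since then, Boxma {\em et al.}~\cite{blmp} have obtained time-dependent transforms for a random negative multiplier of $W_n$ when the preparation time has a rational transform. Alsmeyer {\em et al.}~\cite{abrs} have found identities for the persistence probabilities of autoregressive sequences, which include $\p[C>n]$, and have evaluated them for uniform increments. All of these solutions need special distributions.

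With a plus sign, \eqref{eq:alt} becomes Lindley's recursion
\begin{equation}\label{eq:lindley}
W^L_{n+1}=\max\{0,X_{n+1}+W^L_n\},
\end{equation}
which Spitzer's identity \cite{spitzer} solves for every distribution. One aim of \cite{vz} was to find out which of the two recursions has the more complex time-dependent behaviour, and the evidence there points both ways. In general, \eqref{eq:alt} leads to a generalised Wiener-Hopf equation, for which no general solution was available. For exponential preparation times, however, its solution is much simpler than that of the $\mathrm{G/M/1}$ queue.

We answer this question in the sense of computational complexity. Throughout, $X$ takes finitely many integer values with rational probabilities, and all numbers, including $n$, are written in binary. Our first result is that deciding whether $\p[W_n=w]>0$ is \PS-complete. Thus every computation that uses polynomial memory can be encoded in the time-dependent behaviour of this one-dimensional recursion with i.i.d.\ input. The exact comparison of two cycle-length probabilities, two no-wait probabilities or two covariances is \PS-complete as well.

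For Lindley's recursion the first problem is only \NP-complete, and the others lie in the counting hierarchy $\CH$. The reason for the latter is that Spitzer's identity uses a fixed number of nested sums and products. It follows that no formula of this kind exists for \eqref{eq:alt}, unless $\CH=\PS$.

The contrast becomes unconditional when the two service points may have different distributions, even if one of them is deterministic. For every fixed $\varepsilon\in(0,1)$, it is then \PS-hard to distinguish a queue that is exactly in equilibrium after finitely many customers from one whose geometric rate of convergence is at least $1-\varepsilon$. For a stable Lindley recursion, the rate can be computed to any fixed accuracy in logarithmic space. Our hardness results concern exact values, relative errors and asymptotic rates. They do not concern the approximation of a probability with a small absolute error; see Remark~\ref{r:limits}.

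Earlier hardness results in queueing theory, such as those of Papadimitriou and Tsitsiklis~\cite{pt} and Gamarnik~\cite{gamarnik}, use a controller or a state space of high dimension. The work closest to ours is on automata that consist of a finite control and one counter with binary increments. For these, reachability is \NP-complete when the counter is only bounded from below (Haase {\em et al.}~\cite{hkow}), and \PS-complete when it is bounded on both sides (Fearnley and Jurdzi\'nski~\cite{fj}). From \cite{fj} we take two ideas: a winning strategy is listed play by play and checked by counting, and the counts are stored as the digits of one integer. The construction in \cite{fj} relies on the finite control to decide which increments and tests are available. A queue with i.i.d.\ input has no such control, as every increment is available at every moment. Our main step is to do without it, by letting one upper barrier perform all the tests. For related upper and lower bounds on accumulated costs in Markov chains, see \cite{hk,hkl}.

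The rest of the paper is arranged as follows. In Section~\ref{s:prelim} we encode a quantified Boolean formula in a walk between two barriers. Section~\ref{s:identical} transfers this to the distribution of $W_n$, the cycle length and the covariance function. In Section~\ref{s:lindley} we treat Lindley's recursion and draw the conclusion about formulas. Section~\ref{s:different} deals with the speed of convergence for two different service points.

\section{Some preliminary results}\label{s:prelim}
After fixing the conventions and proving an upper bound in Section~\ref{ss:conv}, we carry out the construction on which all lower bounds for \eqref{eq:alt} rest. Its outcome is Theorem~\ref{th:walk}.

\subsection{Conventions and an upper bound}\label{ss:conv}
A {\em finite law} is a distribution on finitely many integers, called its atoms, with rational probabilities. It is given as a list of binary numbers. Every finite law is that of some $B-A$ with $A$ constant. The initial value $W_1\geqslant0$ also has a finite law, and $q$ denotes the product of the denominators of all probabilities in the input.

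We refer to \cite{ab} for the standard complexity classes. The counting hierarchy $\CH$ is the union of the classes $\mathrm{PP},\mathrm{PP}^{\mathrm{PP}},\ldots$. We have $\NP\subseteq\CH\subseteq\PS$, and neither inclusion is known or expected to be an equality. Our \PS-hardness reductions use logarithmic work space. They start from a formula
\begin{equation}\label{eq:qbf}
\Phi=\mathsf Q_1z_1\cdots\mathsf Q_sz_s\;\varphi(z_1,\ldots,z_s),
\end{equation}
where each $\mathsf Q_i$ is $\exists$ or $\forall$, and $\varphi$ is a conjunction of $t$ clauses with three literals each. Deciding whether $\Phi$ is true is \PS-complete under such reductions \cite{stockmeyer}.

\begin{lemma}\label{l:upper}
For finite laws, the signs and the bits of the integers
\begin{equation}\label{eq:three}
q^{n+1}\,\p[W_{n+1}=w],\qquad q^{n}\,\p[C>n],\qquad q^{n+2}\,\cov[W_1,W_{n+1}]
\end{equation}
can be computed in polynomial space. The probabilities and covariances in \eqref{eq:three} can be compared with each other, or with a given rational number, in polynomial space.
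\end{lemma}

\begin{proof}
A nondeterministic machine can generate $W_1,X_2,\ldots,X_{n+1}$ one at a time, each by choosing among $q$ equally likely outcomes. It needs to store only $W_1$, the current waiting time and a counter. Hence the first two integers count the accepting computations of a polynomial-space machine. So do $q^{n+1}\e[W_{n+1}]$ and $q^{n+1}\e[W_1W_{n+1}]$, if the machine ends by branching into $W_{n+1}$ or $W_1W_{n+1}$ accepting computations. By Ladner's theorem \cite{ladner}, such counts can be computed in polynomial space. They have at most exponentially many bits, and arithmetic and comparison need only space logarithmic in the number of bits.
\end{proof}

\subsection{Nested blocks}\label{ss:blocks}
We first express the truth of $\Phi$ by linear equations on the blocks of a long word. Fix a power of two $L\geqslant s+t$. We use the smallest one, except in Section~\ref{s:different}, where $L$ is larger but still polynomial in $s+t$. The alphabet consists of
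\begin{itemize}
\item the letters $(i,\xi,\zeta)$, with $1\leqslant i\leqslant s$ and $\xi,\zeta\in\{0,1\}$, where $\xi$ is a value of $z_i$ and $\zeta$ is a flag;
\item the letters $[j,\sigma]$, with $1\leqslant j\leqslant t$ and $\sigma\in\{0,1,2\}$;
\item a blank $\square$.
\end{itemize}
A {\em test} consists of a level in $\{0,\ldots,s\}$, a non-negative integer weight for each letter, and a target. A word passes the test if the weights of its letters add up to the target. We use the following tests, in which unspecified weights are zero.
\begin{itemize}
\item[(T1)] For each $h=0,\ldots,s$, a test of level $h$ with weight $1$ on all letters and target $2^hL$.
\item[(T2)] For each $i$, a test of level $0$ with weight $1$ on the letters $(i,\cdot,\cdot)$ and target $1$. For each $j$, the same with the letters $[j,\cdot]$.
\item[(T3)] For each $j$, a test of level $0$ with target $3$. The weight of $[j,\sigma]$ is $\sigma$, and that of $(i,\xi,\zeta)$ is the number of literals of clause $j$ that are made true by $z_i=\xi$.
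\item[(T4)] For each $i$, a test of level $s-i$ with weight $\xi+2^{s-i}\zeta$ on $(i,\xi,\zeta)$ and target $2^{s-i}$.
\item[(T5)] For each $i$ with $\mathsf Q_i=\forall$, a test of level $s-i+1$ with weight $\xi$ on $(i,\xi,\zeta)$ and target $2^{s-i}$.
\end{itemize}
A {\em $0$-block} is a word that passes all tests of level $0$. For $1\leqslant h\leqslant s$, an {\em $h$-block} is a concatenation of two $(h-1)$-blocks that passes all tests of level $h$.

\begin{lemma}\label{l:blocks}
An $s$-block exists if and only if $\Phi$ is true.
\end{lemma}

\begin{proof}
View an $s$-block as a binary tree whose nodes at depth $i$ are its $(s-i)$-blocks. By (T2), each leaf assigns one value to each variable, and by (T3) this assignment satisfies $\varphi$. A node at depth $i$ has $2^{s-i}$ leaves. By (T4), the number of them with $z_i=1$ is $0$ or $2^{s-i}$. Applying this also to its ancestors, we see that all leaves of the node agree on $z_1,\ldots,z_i$. If $\mathsf Q_i=\forall$, then (T5) shows that siblings at depth $i$ have opposite values of $z_i$. By induction from $i=s$ down to $i=0$, the formula $\mathsf Q_{i+1}z_{i+1}\cdots\mathsf Q_sz_s\,\varphi$ is therefore true for the values $z_1,\ldots,z_i$ of every node at depth $i$. For the root this says that $\Phi$ is true.

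Conversely, let $\Phi$ be true, and label the binary tree of depth $s$ from the root downwards. If $\mathsf Q_i=\forall$, siblings at depth $i$ receive the two values of $z_i$. If $\mathsf Q_i=\exists$, both receive a value that keeps the remaining formula true. Write the assignment at each leaf as $s$ letters $(i,\xi,\zeta)$, add the $t$ letters $[j,\sigma]$ required by (T3), and add $L-s-t$ blanks. For each node at depth $i$ with $z_i=0$, set the flag of the letter $(i,\cdot,\cdot)$ in its first leaf to $1$. Set all other flags to $0$. The result is an $s$-block.
\end{proof}

\subsection{A walk between two barriers}\label{ss:walk}
Number the tests $1,\ldots,K$ by increasing level, placing (T1) first within each level. Let $f_k$ and $\tau_k$ be the weight function and the target of test $k$. All weights are at most $2^{s+1}$. We work in base $M=2^{2s+2}L$ and give each test one digit, with the lowest level in the most significant positions. For a letter $\lambda$ and $0\leqslant h\leqslant s$, define
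\[
a(\lambda)=\sum_{k=1}^Kf_k(\lambda)M^{K-k},\qquad
R_h=\sum_{k\text{ of level}\,\leqslant h}\tau_kM^{K-k},
\]
and put
\[
b=R_s,\qquad m=2^s(L+1),\qquad \D=\{a(\lambda):\lambda\text{ a letter}\}\cup\{-R_0,\ldots,-R_s\}.
\]
The leading digits of $a(\lambda)$ and $b$ are $1$ and $L\geqslant2$. Hence $0<a(\lambda)<b$ and $\D\subseteq[-b,b]$. Also, $|\D|\leqslant5s+3t+2$. Since $M$ is a power of two, all these numbers can be written down in logarithmic space.

A {\em closed walk} of length $\ell\geqslant1$ is a sequence $y_0,\ldots,y_\ell$ in $\{0,\ldots,b\}$ with $y_\ell=y_0$ whose steps $y_j-y_{j-1}$ belong to $\D$. Apart from the two barriers, nothing restricts the order of the steps.

\begin{theorem}\label{th:walk}
If $\Phi$ is true, then there is a closed walk of length $m$ that starts at $0$ and in which all but a fraction $(s+t+1)/(L+1)$ of the steps are equal to $a(\square)$. If $\Phi$ is false, then there is no closed walk, whatever its length and starting point.
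\end{theorem}

\begin{proof}
Let $\Phi$ be true, and read an $s$-block from left to right. For each letter $\lambda$, make the step $a(\lambda)$. At the end of each $0$-block, make the step $-R_h$, where $h$ is the highest level of a block that ends there. At any moment, the digit of a test of level $h$ equals the weight of the part of the current $h$-block that has been read. It is therefore at most the target, so the walk stays in $\{0,\ldots,b\}$. It returns to $0$ after $2^s(L+1)$ steps, of which $2^s(L-s-t)$ come from blanks.

For the second statement, suppose that a closed walk exists, and repeat it periodically. We shall extract an $s$-block. We identify each positive step with a letter. A step $-R_{h'}$ with $h'\geqslant h$ is called an {\em $h$-reset}, and the digit of the test (T1) of level $h$ is called {\em counter $h$}.

If an $h$-reset is made from position $y$, then $R_h\leqslant y\leqslant b$. The numbers $R_h$ and $b$ have the same digits at levels $0,\ldots,h$, so $y$ has these digits too. This gives the key property:
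\begin{itemize}
\item[$(*)$] Just before an $h$-reset, all digits of levels $0,\ldots,h$ equal their targets and, if $h<s$, counter $h+1$ is at most $2^{h+1}L$. The step $-R_h$ sets the digits of levels $0,\ldots,h$ to zero and leaves the others unchanged.
\end{itemize}

Adding a letter might cause a carry, which we have to exclude. We first claim that, for every $h$, the walk contains $h$-resets, with at most $2^hL$ letters between two consecutive ones. For $h=0$ this holds because counter $0$ is the leading digit, so that it never exceeds $L$ and increases with every letter. Assume the claim for $h-1$. By $(*)$, counter $h$ is at most $2^hL$ at every $(h-1)$-reset. At most $2^{h-1}L$ letters are read until the next one, and each adds $1$ to counter $h$, or $2$ if a carry arrives. Thus counter $h$ never exceeds $2^{h+1}L<M$, and so it never overflows. It therefore increases with every letter, and otherwise changes only at $h$-resets. As the walk is periodic and contains letters, $h$-resets must occur. Between two consecutive ones, counter $h$ rises from $0$ to $2^hL$. This proves the claim.

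Now follow the walk from one $s$-reset, after which it is at $0$, to the next. As long as there has been no carry, a digit of level $h$ equals the weight of the letters read since the last $h$-reset. By the claim, this weight is always at most $2^sL\cdot2^{s+1}<M$. Hence a first carry cannot occur. By $(*)$, the word between two consecutive $h$-resets then passes all tests of level $h$. For $h\geqslant1$, this word is a concatenation of words between consecutive $(h-1)$-resets, and by (T1) there are exactly two of these. By induction it is an $h$-block. Taking $h=s$ and using Lemma~\ref{l:blocks}, we find that $\Phi$ is true.
\end{proof}

\begin{remark}
The walk constructed for a true formula visits $b$, and $-b\in\D$. Hence $\Phi$ is true if and only if $(b,0)$ can be reached from $(0,b)$ within $\mathbb N^2$ by the vectors $(d,-d)$, $d\in\D$. So reachability in two-dimensional vector addition systems is \PS-hard even without control states. With control states this problem is known to be \PS-complete \cite{blondin}; we do not know of an earlier proof of the stateless case.
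\end{remark}

\section{Hardness for identical service points}\label{s:identical}
Two steps of \eqref{eq:alt}, with increments $b$ and $b+d$, take $y$ first to $b-y$ and then to $y+d$, provided that both numbers are non-negative. The single barrier at zero thus acts as a lower and an upper barrier. With i.i.d.\ input, however, the increments need not come in this pattern. We enforce the pattern by two extra digits. Put $\kappa=8m^2$ and
\[
u=\kappa^2b+\kappa,\qquad v_d=\kappa^2(b+d)+\kappa+1,\quad d\in\D.
\]
For a sequence $x_1,\ldots,x_\ell$, define the alternating sums by $Z_0=0$ and $Z_i=x_i-Z_{i-1}$. We call the sequence {\em admissible} if $Z_i\geqslant0$ for all $i$.

\begin{lemma}\label{l:pattern}
\begin{itemize}
\item[(i)] If $\Phi$ is true, then some sequence of $2m$ numbers from $\{u\}\cup\{v_d\}$ has $Z_1,\ldots,Z_{2m}>0$ and $Z_{2m}=m$.
\item[(ii)] If an admissible sequence of $\ell\leqslant2m$ numbers from $\{u\}\cup\{v_d\}$ has $Z_\ell=m$, then $\ell=2m$ and $\Phi$ is true.
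\item[(iii)] If an admissible sequence of numbers from $\{m,u\}\cup\{v_d\}$ has odd length $\ell\leqslant2m+1$ and $Z_\ell=0$, then $\ell=2m+1$ and $\Phi$ is true.
\end{itemize}
\end{lemma}

\begin{proof}
For the sequence $u,v_{d_1},u,v_{d_2},\ldots$, with $y_j=d_1+\cdots+d_j$, induction gives
\begin{equation}\label{eq:pattern}
Z_{2j}=\kappa^2y_j+j,\qquad Z_{2j+1}=\kappa^2(b-y_j)+\kappa-j.
\end{equation}
Taking the steps of the closed walk of Theorem~\ref{th:walk} proves (i).

For the other statements, we assign a high, a middle and a low part to each number, namely its coefficients of $\kappa^2$, $\kappa$ and $1$. These are $(b,1,0)$ for $u$, $(b+d,1,1)$ for $v_d$, and $(0,0,m)$ for $m$. The parts of $Z_i$ are the corresponding alternating sums. For $i\leqslant2m+1$, the middle and low parts are at most $(2m+1)m<\kappa/2$ in absolute value. Hence $Z_i$ determines its three parts, and $Z_i\geqslant0$ implies that its high part is non-negative.

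In (ii), the middle part of $Z_\ell$ is zero, so $\ell$ is even. The low part is then the number of terms $v_d$ in even positions minus their number in odd positions. It can equal $m$ only if $\ell=2m$ and the sequence is $u,v_{d_1},\ldots,u,v_{d_m}$. By \eqref{eq:pattern}, we have $0\leqslant y_j\leqslant b$ and $y_m=0$. This is a closed walk, so $\Phi$ is true.

In (iii), odd positions count with a plus sign in $Z_\ell$. Since the middle part is zero, the terms different from $m$ are equally divided between odd and even positions. So $m$ occurs once more in odd positions than in even ones. Since the low part is zero too, the terms $v_d$ in even positions outnumber those in odd positions by $m$. This forces $\ell=2m+1$, with terms $v_{d_1},\ldots,v_{d_m}$ in the even positions, a single term $m$ in some position $2j+1$, and $u$ elsewhere.

If $j\geqslant1$, then \eqref{eq:pattern} applies to the first $2j$ terms. The high parts of $Z_{2j}$ and $Z_{2j+1}$ are $y_j$ and $-y_j$, so $y_j=0$ and $y_0,\ldots,y_j$ is a closed walk. If $j=0$, then the high parts of $Z_{2i}$ and $Z_{2i+1}$ are $b+y_i$ and $-y_i$ for $1\leqslant i\leqslant m$. So $y_m=0$ and $b+y_0,\ldots,b+y_m$ is a closed walk. In both cases $\Phi$ is true.
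\end{proof}

The problems in the next three theorems belong to \PS\ by Lemma~\ref{l:upper}, so we only prove hardness. In all the hard instances, $X$ is uniformly distributed on its atoms and $0<\p[X\leqslant0]<1$.

\subsection{The time-dependent distribution}
\begin{theorem}\label{th:distribution}
Let $W_1=0$. Given a finite law of $X$, integers $n$ and $w$, and a rational number $\vartheta$, it is \PS-complete to decide whether $\p[W_{n+1}=w]>\vartheta$. This remains so for $\vartheta=0$.
\end{theorem}

\begin{proof}
Let $X$ be uniform on $\{0,u\}\cup\{v_d:d\in\D\}$, and take $n=2m$ and $w=m$. If $\Phi$ is true, then the sequence in Lemma~\ref{l:pattern}(i) shows that $\p[W_{2m+1}=m]>0$. Conversely, suppose that $W_{2m+1}=m$, and consider the increments after the last zero waiting time. None of them is $0$, and the waiting times they produce are their alternating sums. Lemma~\ref{l:pattern}(ii) shows that $\Phi$ is true.
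\end{proof}

In particular, approximating $\p[W_{n+1}=w]$ within any multiplicative factor is \PS-hard. The hardness does not depend on the lattice structure of $X$. It persists for continuous $X$ and for the initial condition $W_1=B_1$, which is the natural setting of \cite{vz}.

\begin{corollary}\label{c:continuous}
Let the preparation time have a given finite law, let the service time be uniform on a given interval $[0,\eta]$, and let $W_1=B_1$. Given $n$ and $w$, it is \PS-hard to decide whether $\p[\,|W_n-w|<1/2\,]>0$.
\end{corollary}

\begin{proof}
Give $B$ the law used in the last proof, and take $\eta=1/(8m)$, $n=2m$ and $w=m$. With zero service times, $W_{2m}$ is the integer obtained after $2m$ steps of that proof. Each step of \eqref{eq:alt} is $1$-Lipschitz in both arguments, so the service times change $W_{2m}$ by at most $2m\eta=1/4$.
\end{proof}

\begin{remark}
The time index is essential for the case $\vartheta=0$. Suppose that $\p[X\leqslant0]>0$, and let $W$ be the limiting waiting time. Then $\p[W=w]>0$ if and only if $w$ lies in the orbit of $0$ under the reflections $y\mapsto x-y$ of $\{0,\ldots,x\}$, where $x$ runs through the positive atoms. Agol, Hass and Thurston~\cite{aht} count the orbits of any finite family of isometries between integer intervals in polynomial time. Counting once more after identifying $0$ with $w$ decides whether $\p[W=w]>0$.
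\end{remark}

\subsection{The distribution of the cycle length}
\begin{theorem}\label{th:cycle}
Given $n$ and two finite laws of $X$, it is \PS-complete to decide whether $\p[C>n]$ is larger under the first law than under the second. The same holds for $\p[W_{n+1}=0\mid W_1=0]$.
\end{theorem}

\begin{proof}
Let $Y$ be uniform on $\{-1,m,u\}\cup\{v_d:d\in\D\}$. We compare $X=2Y+1$ with $X=2Y$. Let $Z_i$ be the alternating sums of independent copies of $Y$. For $X=2Y$, the event $C>n$ means that $Z_1,\ldots,Z_n>0$. For $X=2Y+1$, the alternating sums are $2Z_i+1$ for odd $i$ and $2Z_i$ for even $i$. So now $C>n$ means that $Z_i\geqslant0$ for odd $i\leqslant n$ and $Z_i>0$ for even $i\leqslant n$.

The latter event contains the former. A sequence in their difference is admissible, hence avoids the value $-1$, and has $Z_\ell=0$ for some odd $\ell\leqslant n$. By Lemma~\ref{l:pattern}(iii), the difference is empty for $n\leqslant2m$, and also for $n=2m+1$ if $\Phi$ is false. If $\Phi$ is true, then for $n=2m+1$ it contains the sequence of Lemma~\ref{l:pattern}(i) followed by $m$. This proves the first statement.

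For the second, let $W_1=0$ and use the renewal equation
\[
\p[W_{n+1}=0]=\sum_{k=1}^n\p[C=k]\,\p[W_{n-k+1}=0].
\]
The two laws give the same values of $\p[C=k]$ for $k\leqslant2m$. For $n=2m+1$, the difference of the two no-wait probabilities is therefore minus the difference of the two values of $\p[C>n]$. It remains to interchange the laws.
\end{proof}

\subsection{The covariance function}
The sign of $\cov[W_1,W_{n+1}]$ alternates with $n$ \cite[Theorem~1]{vz}. Its size is much harder to determine.

\begin{theorem}\label{th:covariance}
Given $n$, a finite law of $X$ and two finite laws of $W_1$, it is \PS-complete to decide whether $\cov[W_1,W_{n+1}]$ is larger under the first law of $W_1$ than under the second.
\end{theorem}

\begin{proof}
Take $X$ as in the proof of Theorem~\ref{th:distribution} and $n=2m$. Let $g(w)$ be the value of $W_{2m+1}$ when $W_1=w$, the same increments being used for all $w$. If $W_1$ is uniform on $\{w,w+1\}$, then the covariance is $\frac14\e[g(w+1)-g(w)]$. We compare $w=m$ with $w=m-1$. The difference of the covariances is $\frac14\e[\Delta]$, where
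\[
\Delta=g(m+1)-2g(m)+g(m-1).
\]

As long as the trajectory from $m$ is positive, those from $m\pm1$ lie at distance one on either side of it. If it stays positive throughout, then $\Delta=0$. Otherwise, let $\ell\leqslant2m$ be the first step at which $X_{\ell+1}-W_\ell\leqslant0$ along this trajectory. If the inequality is strict, then all three trajectories merge at zero, and again $\Delta=0$. If equality holds, then the reversed sequence $X_{\ell+1},\ldots,X_2$ has positive terms, and its alternating sums are $W_\ell,\ldots,W_1=m$. By Lemma~\ref{l:pattern}(ii), $\Phi$ is true and $\ell=2m$. In this case $g(m-1)=g(m)=0$ and $g(m+1)=1$, so $\Delta=1$.

Finally, if $\Phi$ is true, then reversing the sequence of Lemma~\ref{l:pattern}(i) shows that the last case has positive probability. Hence $\e[\Delta]>0$ if and only if $\Phi$ is true.
\end{proof}

\section{A comparison with Lindley's recursion}\label{s:lindley}
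We now put the same questions to \eqref{eq:lindley}. Write $S_n=X_2+\cdots+X_{n+1}$, $S_0=0$ and $I_n=\min_{0\leqslant k\leqslant n}S_k$, and let $C^L=\inf\{n\geqslant1:S_n\leqslant0\}$ be the cycle length.

\subsection{The possible waiting times}
\begin{theorem}\label{th:np}
Let $W_1^L=0$. Given a finite law of $X$ and integers $n\geqslant1$ and $w\geqslant0$, it is \NP-complete to decide whether $\p[W^L_{n+1}=w]>0$.
\end{theorem}

\begin{proof}
The probability is positive if and only if $w$ is a sum of $\ell\geqslant0$ atoms, repetitions allowed, where either $\ell=n$, or $\ell<n$ and some atom is non-positive. For necessity, take the increments after the last zero waiting time. For sufficiency, first use a non-positive atom $n-\ell$ times, and then use the $\ell$ atoms in decreasing order, so that no partial sum is negative. The multiplicities of the atoms, in binary, form a certificate.

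With atoms $0,a_1,\ldots,a_k$ and $n=w$, the question is whether $w$ is a non-negative integer combination of given positive integers $a_1,\ldots,a_k$. This problem is \NP-complete \cite{lueker}.
\end{proof}

The increments can be sorted here because there is only one barrier. By Theorem~\ref{th:distribution}, no short certificate of any kind exists for \eqref{eq:alt} in general, unless $\NP=\PS$.

\subsection{Exact formulas}
We need a precise notion of a formula. Call an integer-valued function of binary data {\em explicit} if it is obtained from polynomial-time computable functions by a fixed number of the following operations:
\begin{itemize}
\item addition, multiplication and integer division;
\item substitution of polynomial-time computable functions for the arguments;
\item a sum or a product over an index with polynomially many bits.
\end{itemize}
The sums and products may thus have exponentially many terms, and only the depth of nesting is bounded. We use the following theorem: {\em the sign and the bits of every explicit function can be decided in $\CH$.} This closure property is proved by B\"urgisser~\cite{burgisser}, following Allender {\em et al.}~\cite{abkm}. It rests on the constant-depth threshold circuits for iterated multiplication and division of Hesse, Allender and Barrington~\cite{hab}.

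Powers and factorials are explicit. So are the coefficients of the $j$-th power of a polynomial in a fixed number of variables, provided that its degree and $j$ are at most exponential and its coefficients are explicit and non-negative. Indeed, substitute for the variables powers of two so large that the coefficients of the $j$-th power occupy disjoint ranges of bits, and read them off by integer division. Exponentially many bits suffice for this.

\begin{theorem}\label{th:ch}
For finite laws, the integers $q^{n+1}\p[W^L_{n+1}=w]$, $q^n\p[C^L>n]$ and $q^{n+2}\cov[W^L_1,W^L_{n+1}]$ are explicit. Consequently, for Lindley's recursion the problems of Theorems~\ref{th:distribution}--\ref{th:covariance} belong to $\CH$.
\end{theorem}

\begin{proof}
The identities of Spitzer and Sparre Andersen (see \cite{spitzer,asmussen}) state that
\begin{align}
\sum_{n\geqslant0}r^n\,\e\bigl[y^{S_n-I_n}z^{-I_n}\bigr]&=\exp\Bigl(\sum_{k\geqslant1}\frac{r^k}{k}\,\e\bigl[y^{S_k^+}z^{S_k^-}\bigr]\Bigr),\label{eq:spitzer}\\
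\sum_{n\geqslant0}r^n\,\p[C^L>n]&=\exp\Bigl(\sum_{k\geqslant1}\frac{r^k}{k}\,\p[S_k>0]\Bigr).\label{eq:andersen}
\end{align}
The numbers $q^k\p[S_k=x]$ are the coefficients of a $k$-th power, so the polynomials $G_k(y,z)=q^k\e[y^{S_k^+}z^{S_k^-}]$ have explicit coefficients. By \eqref{eq:spitzer}, $(n!)^{n+1}q^n\e[y^{S_n-I_n}z^{-I_n}]$ is the coefficient of $r^n$ in
\[
\sum_{j=0}^n\frac{n!}{j!}\,(n!)^{n-j}\Bigl(\sum_{k=1}^n\frac{n!}{k}\,r^kG_k(y,z)\Bigr)^j.
\]
Hence $q^n$ times the joint probability mass function of $(S_n-I_n,-I_n)$ is explicit. Now
\[
W^L_{n+1}=(S_n-I_n)+\max\{0,W^L_1+I_n\},
\]
and these variables take at most exponentially many values. Further summations therefore give the distribution of $W^L_{n+1}$ and the covariance. The cycle length is treated in the same way, using \eqref{eq:andersen}.
\end{proof}

\begin{corollary}\label{c:noformula}
Unless $\CH=\PS$, none of the three functions in \eqref{eq:three} is explicit.
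\end{corollary}

\begin{proof}
Otherwise the corresponding problem in Theorems~\ref{th:distribution}--\ref{th:covariance} would ask for the sign of an explicit function, and so a \PS-complete problem would belong to $\CH$.
\end{proof}

One can of course write the quantities in \eqref{eq:three} in terms of the $n$-th power of a transition matrix, as is done in \cite{vz} for Erlang preparation times. Spitzer's identity removes this matrix power from Lindley's recursion. Under the stated assumption, it cannot be removed from \eqref{eq:alt}.

\subsection{The speed of convergence}
Suppose that $\e[X]<0$ and $W^L_1=0$, and let $W^L$ be the limiting waiting time. Define
\[
\delta^L(n)=\sup_x\bigl|\p[W^L_n\leqslant x]-\p[W^L\leqslant x]\bigr|,\qquad\rho^L=\limsup_{n\to\infty}\delta^L(n)^{1/n}.
\]

\begin{theorem}\label{th:logspace}
Fix $\varepsilon\in(0,1)$. Given a finite law with $\e[X]<0$, the rate $\rho^L$ can be computed with error at most $\varepsilon$ in logarithmic space.
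\end{theorem}

\begin{proof}
If there is no positive atom, then $\rho^L=0$. Otherwise, let $\psi(\theta)=\e[e^{\theta X}]$, and let $\gamma=\psi(\theta^*)<1$ be its minimum, which is attained at some $\theta^*>0$. It is classical that $\rho^L=\gamma$ (cf.\ \cite[Chapter~XIII]{asmussen}), and we recall the argument. Since $W^L_n$ is distributed as $\max_{k<n}S_k$, we have
\[
\delta^L(n)\leqslant\sum_{k\geqslant n}\p[S_k>0]\leqslant\frac{\gamma^n}{1-\gamma}.
\]
If $x^*$ is the largest atom, then \eqref{eq:spitzer} and the stochastic monotonicity of $W_n^L$ give
\[
\frac{\p[S_n>0]}{n}\leqslant\frac{\e[S_n^+]}{n}=\e[W^L_{n+1}]-\e[W^L_n]\leqslant nx^*\delta^L(n).
\]
Finally, $\p[S_n>0]^{1/n}\to\gamma$ by Cram\'er's theorem.

Let $N$ be the length of the input, which we may assume to be large. All atoms are at most $2^N$ in absolute value and all probabilities are at least $2^{-N}$. Hence $\theta^*\leqslant N$. If $\theta^*\leqslant\varepsilon2^{-N}$, then $\psi(0)=1\leqslant\gamma+\varepsilon$. In any case, convexity gives $\psi\leqslant\gamma+\varepsilon$ on $[(1-\varepsilon)\theta^*,\theta^*]$. It is therefore enough to minimise $\psi$ over $0$ and those numbers in $[\varepsilon2^{-N-1},N]$ that have at most $1+\lceil\log_2(1/\varepsilon)\rceil$ significant bits. There are $O(N)$ of them.

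Truncating each exponent $\theta x$ to $[-2N,2N]$ changes $\min\{1,\psi(\theta)\}$ by at most $e^{-2N}$. After this, $O(N)$ terms of the exponential series give an error below $\varepsilon$. Iterated sums, iterated products and division can be performed in logarithmic space \cite{hab}. The total error is a fixed multiple of $\varepsilon$, which suffices as $\varepsilon$ is arbitrary.
\end{proof}

\section{Hardness for different service points}\label{s:different}
We now allow the two service points to have their own distributions, and we need only the simplest case. Let $X_n=\beta$ for even $n$, where $\beta$ is a positive integer, and let the $X_n$ with odd $n$ be i.i.d.\ with a finite law. Take $W_1=0$, and put $V_j=\beta-W_{2j+2}$ and $D_j=X_{2j+1}-\beta$. Two steps of \eqref{eq:alt} give
\begin{equation}\label{eq:dam}
V_0=0,\qquad V_{j+1}=\min\bigl\{\beta,\max\{0,V_j+D_{j+1}\}\bigr\}.
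\end{equation}
This is the classical recursion for a finite dam, so our conclusions apply to that model too. The $V_j$ increase in distribution to a limit $V$, and hence the waiting times at each service point converge in distribution. Define
\[
\delta(n)=\sup_x\Bigl|\p[W_n\leqslant x]-\lim_{j\to\infty}\p[W_{n+2j}\leqslant x]\Bigr|,\qquad\rho=\limsup_{n\to\infty}\delta(n)^{1/n}\in[0,1].
\]

\begin{theorem}\label{th:rate}
Fix $\varepsilon\in(0,1)$. Given $\beta$ and the finite law at the other service point, it is \PS-hard to distinguish between the following two cases:
\begin{itemize}
\item[(a)] $\delta(n)=0$ for all large $n$, so that $\rho=0$;
\item[(b)] $\rho\geqslant1-\varepsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that $\varepsilon$ is rational. Put $k=5s+3t+2$, and apply Theorem~\ref{th:walk} with the smallest power of two $L\geqslant(s+t+1)k/\varepsilon^2$. Take $\beta=b+1$. With probability $1-\varepsilon$ let $D_j=a(\square)$, and with probability $\varepsilon$ let $D_j$ be uniform on $\D$. Write $p_d=\p[D_j=d]$.

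For $0\leqslant x\leqslant b$, \eqref{eq:dam} shows that $V_{j+1}>x$ if and only if $V_j>x-D_{j+1}$. This inequality always holds if $x-D_{j+1}<0$, and it never holds if $x-D_{j+1}>b$. The differences $e_j(x)=\p[V>x]-\p[V_j>x]$ therefore satisfy
\begin{equation}\label{eq:error}
e_{j+1}(x)=\sum_{d\in\D:\ 0\leqslant x-d\leqslant b}p_d\,e_j(x-d),\qquad0\leqslant x\leqslant b.
\end{equation}
Moreover, $e_0(x)\geqslant\p[V=\beta]>0$, because $\beta$ consecutive positive increments lead to $\beta$ from any state. Thus $e_j(x)$ is a sum of positive terms, one for each walk of length $j$ in $\{0,\ldots,b\}$ that has steps in $\D$ and ends at $x$.

If $\Phi$ is false, then no such walk visits a point twice. Hence $e_j=0$ for $j>b$, and $\delta(n)=0$ for $n\geqslant2b+4$.

If $\Phi$ is true, then there is a closed walk of length $m$ from $0$ in which a fraction of at most $\varepsilon^2/k$ of the steps differ from $a(\square)$. The geometric mean of $p_d$ along this walk is at least
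\[
(1-\varepsilon)\Bigl(\frac{\varepsilon}{k}\Bigr)^{\varepsilon^2/k}\geqslant(1-\varepsilon)\Bigl(1-\frac{\varepsilon^2}{k}\log\frac k\varepsilon\Bigr)\geqslant(1-\varepsilon)^2.
\]
Going round the walk $j$ times in \eqref{eq:error}, we obtain
\[
\delta(2jm+2)\geqslant e_{jm}(0)\geqslant(1-\varepsilon)^{2jm}e_0(0),
\]
and so $\rho\geqslant1-\varepsilon$.
\end{proof}

Suppose that input of the same form is fed to Lindley's recursion. Then $W^L_{2j+2}=W^L_{2j+1}+\beta$, and the waiting times with odd index follow \eqref{eq:lindley} with the i.i.d.\ increments $\beta+X_{2j+1}$. If these have negative mean, then the rate per customer is the square root of their rate $\rho^L$. This gives a separation that needs no unproved assumption.

\begin{corollary}\label{c:space}
Consider input as in this section, and fix an error bound in $(0,1/2)$. For a stable Lindley recursion, the rate of convergence can be computed with this error in logarithmic space. For the alternating queue the same task is \PS-hard, and there is an $\alpha>0$ such that every algorithm for it uses work space at least $N^\alpha$ on some input of length $N$, for infinitely many $N$.
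\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{th:logspace}. For small $\varepsilon$, an estimate of $\rho$ with the given error separates the two cases of Theorem~\ref{th:rate}, which proves hardness. By the space hierarchy theorem \cite{ab}, some problem in \PS\ cannot be solved in linear space. This problem reduces to the estimation of $\rho$ in logarithmic space, and the reduction increases the input length at most polynomially. The lower bound follows.
\end{proof}

We end with some remarks on the scope of the results.

\begin{remark}
The instances of Theorem~\ref{th:rate} show the same behaviour for the stationary covariance function at the deterministic service point. If $V_0$ is distributed as $V$, then $\cov[V_0,\mathbf 1\{V_j>x\}]$ satisfies \eqref{eq:error}. It is positive for $j=0$, since $V$ has atoms at $0$ and at $\beta$. Summing over $x$ gives $\cov[W_2,W_{2j+2}]$. Hence this covariance vanishes for large $j$ if $\Phi$ is false, whereas $\limsup_j\cov[W_2,W_{2j+2}]^{1/(2j)}\geqslant1-\varepsilon$ if $\Phi$ is true.
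\end{remark}

\begin{remark}\label{r:limits}
Binary notation is needed both for $n$ and for the atoms. The problem $\p[W_{n+1}=w]>0$ is in \NP\ if $n$ is written in unary, and it is solved in polynomial time by repeated squaring of a Boolean matrix if the atoms are written in unary. Moreover, an increment $X_n\leqslant0$ erases the past, which is the coupling used in \cite{vlasiou,vz}. If $\p[X\leqslant0]>0$, then simulating the last $O(\log(1/\varepsilon)/\p[X\leqslant0])$ steps therefore samples $W_n$ up to an error $\varepsilon$ in total variation. The probabilities that carry the hardness in Section~\ref{s:identical} are exponentially small in $n$.
\end{remark}

\begin{remark}
We have not determined the complexity of $\rho$ for identical service points. There, a step of \eqref{eq:alt} that is not truncated at zero can be undone by repeating the same increment. Closed walks cannot be excluded, so the proof of Theorem~\ref{th:rate} does not apply.
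\end{remark}

\end{document}
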